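# Estimating the Unseen, Instance by Instance: A Histogram Estimator that is Optimal for Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Valiant and Valiant showed that $ck/\log k$ draws from a distribution on $k$ elements determine its histogram to within relative earthmover distance $O(1/\sqrt c)$. We replace this worst-case guarantee by one that is optimal for each individual distribution. Call $q$ a *twin* of $p$ if their unlabeled samples of size $n/7$ are statistically indistinguishable. We give a linear program that, from $n$ draws and no other input, returns a histogram within distance $\delta=e^{-\Theta(\sqrt{\log n})}$ of a twin of the true distribution, provided $k\le n/\delta$. Up to this additive term, its error is therefore no larger than the ambiguity that $n/7$ draws leave at that particular distribution. The same holds simultaneously for entropy and every other Lipschitz property. We also show that the additive term is nearly optimal: no estimator can reduce it below $e^{-O(\sqrt{\log n\log\log n})}$.

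## 1 Introduction

How much does a sample reveal about the particular distribution that produced it? Consider $k/\log k$ draws from a distribution on $k$ elements. For the hardest distributions, such a sample determines the entropy only to within an additive constant. For the uniform distribution it does far more: the numbers of elements seen once, twice and three times already exclude every distribution of a noticeably different shape. A worst-case bound assigns the same error to both situations.

The main theorem of Valiant and Valiant [17] is such a bound. From $n=ck/\log k$ draws, their algorithm recovers the multiset of probabilities to within relative earthmover distance $\beta/\sqrt c$, for an absolute constant $\beta$, with probability $1-e^{-k^{\Omega(1)}}$. They suggested that their linear programming approach might do better on easy instances. We prove a strong form of this suggestion for a variant of their program. Three questions describe what is at stake, each asked about an arbitrary fixed distribution $p$.

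- **Histogram:** Can one estimator always match the accuracy that two-point lower bounds permit at $p$?
- **Entropy:** Can the same output do so for entropy, and for all similar properties at once?
- **Verification:** Suppose that someone who is told the histogram of $p$ can confirm it, to within $\epsilon$, from a sample. Can someone who is told nothing learn it equally well from a comparable sample?

All three answers are yes, at the price of a factor of seven in the sample size and an additive error smaller than every power of $1/\log n$.

### 1.1 Previous work: worst-case rates, and competitive guarantees

The worst case has been studied extensively since [17]. Han, Jiao and Weissman [7] showed that the minimax error in sorted $\ell_1$ distance has order $\sqrt{k/(n\log n)}$ for $n\gtrsim k/\log k$, apart from a term of size at most $n^{-1/3+o(1)}$. Profile maximum likelihood attains this rate as well [8, 9]. The minimax rate for entropy is due to [11, 21]. More recently, Ma and Yang [13] analyzed the Poisson mixture maximum likelihood estimator of the histogram, proving among other results a parametric rate when the distribution is fixed and $n\to\infty$.

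Closest to our work are the competitive guarantees. Acharya, Das, Orlitsky and Suresh [2] showed that profile maximum likelihood matches any estimator that works throughout a class, with twice the error and $e^{3\sqrt n}$ times the failure probability. Han and Shiragur [8] reduced the exponent to about $n^{1/3}$. These comparisons need a competitor with exponentially small failure probability. The canonical tester of [20] and the linear estimators of [18] compete with worst-case lower bounds. The closeness tester of [1] competes on each instance, with a polynomial loss in sample size. The term "instance optimal" has also been used for learning a labeled distribution as well as an oracle that knows its histogram [19], and for matching the empirical estimator on a larger sample [10].

Our benchmark is the hardest two-point problem through the true distribution. This local form of the Donoho–Liu modulus [5] was proposed in another setting by Cai and Low [4]. To our knowledge, no estimator of the histogram was previously known to attain it.

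### 1.2 Definitions and examples

The first two definitions follow [17]. Logarithms are natural, $\mathcal D^k$ is the set of distributions on $[k]$, and $poi(\lambda,j)=e^{-\lambda}\lambda^j/j!$.

**Definition 1.** The *fingerprint* of a sample lists the numbers $\mathcal F_j$ of elements seen exactly $j$ times. A (generalized) *histogram* is a finitely supported measure $g$ on $(0,1]$ with $\int x\,dg=1$. Its total mass is its *support size*. We identify a distribution $p$ with the histogram having a unit atom at each nonzero $p_i$.

**Definition 2.** The *relative earthmover distance* is
$$R(g,g')=\sup_f\int xf(\log x)\,d(g-g'),$$
where $f$ ranges over 1-Lipschitz functions. A *Lipschitz property* is a function $\pi$ of histograms with $|\pi(g)-\pi(g')|\le R(g,g')$. Entropy is an example.

**Definition 3.** Distributions $p,q$ are *$(n,\alpha)$-twins* if the laws of their fingerprints on $\lfloor n\rfloor$ draws are within total variation distance $\alpha$. The *ambiguity* at $p\in\mathcal D^k$ is
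$$\omega_n(p)=\sup\{R(p,q): q\in\mathcal D^k\text{ is an }(n,0.1)\text{-twin of }p\}.$$
For a property $\pi$, define $\omega_n^\pi(p)$ in the same way using $|\pi(p)-\pi(q)|$.

After a uniformly random relabeling, the law of a sample given its fingerprint does not depend on the distribution. Le Cam's two-point argument therefore gives the following, together with its analog for $\omega_n^\pi$.

**Fact 4.** *For procedures using $n$ draws:*

1. *If $q$ is an $(n,0.1)$-twin of $p$, every estimator errs by at least $R(p,q)/2$, with probability at least $0.45$, on some relabeling of $p$ or of $q$.*
2. *If some estimator has error at most $\epsilon$ with probability $2/3$ throughout $\mathcal D^k$, then $\omega_n(p)\le2\epsilon$ for all $p$.*
3. *If some test accepts each relabeling of $p$ and rejects each $q\in\mathcal D^k$ with $R(p,q)>\epsilon$, in both cases with probability $2/3$, then $\omega_n(p)\le\epsilon$.*

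### 1.3 Statement of Main Theorems

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that the following holds for all large $n$, with $\delta=e^{-\gamma\sqrt{\log n}}$. Let $k\le n/\delta$ and $p\in\mathcal D^k$. Given only $n$ independent draws from $p$, Algorithm 1 runs in polynomial time and returns a histogram $\hat h$. With probability at least $1-n^{-10}$, there is an $(n/7,\delta)$-twin $q\in\mathcal D^k$ of $p$ such that*
$$R(q,\hat h)\le\delta.$$

The triangle inequality answers the first two questions above, and Fact 4(3) then answers the third.

**Corollary 5.** *On the event of Theorem 1,*
$$R(p,\hat h)\le\omega_{n/7}(p)+\delta,\qquad |\pi(p)-\pi(\hat h)|\le\omega^\pi_{n/7}(p)+\delta$$
*for every Lipschitz property $\pi$ simultaneously.*

By Fact 4(2), the estimator inherits every worst-case error bound. For $n=ck/\log k$, the theorem of [17] gives $\omega_{n/7}(p)+\delta\le6\beta/\sqrt c$ for large $k$. The minimax rates for entropy and for sorted $\ell_1$ distance (which is at most $2R$) are inherited in the same way, up to the additive $O(\delta)$. On individual distributions the improvement can be large.

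**Example 6.** Suppose that $p$ has at most $\sqrt{\log n}$ distinct nonzero probabilities, all at most $1/n$. Then $\omega_{n/7}(p)=O(\delta)$, as shown in Appendix B. At $n=k/\log k$ the guaranteed error thus drops from a constant to $e^{-\Omega(\sqrt{\log k})}$. It stays that small down to $n=ke^{-\Theta(\sqrt{\log k})}$, where no estimator has bounded worst-case error.

The failure probability in Theorem 1 is larger than that in [17]. If $k$ is known, one can have both guarantees. Return $\hat h$ if it is within $7\beta/\sqrt c$ of the output of [17], and return that output otherwise. The error is then at most $8\beta/\sqrt c$ with probability $1-e^{-k^{\Omega(1)}}$, and the failure probability in Theorem 1 grows by only $e^{-k^{\Omega(1)}}$.

The additive term cannot be made polynomially small. Its exponent is correct to within a factor $O(\sqrt{\log\log n})$, even against a much more lenient benchmark.

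**Theorem 2.** *There is an absolute constant $C$ such that for each large $n$ there is $k\le n$ with the following property. For every estimator $\hat h$ using $n$ draws there is $p\in\mathcal D^k$ on which, with probability at least $1/4$,*
$$R(p,\hat h)\ge(\log n)\,\omega_{n/\log n}(p)+e^{-C\sqrt{\log n\log\log n}}.$$

### 1.4 Outline

Section 2 gives the algorithm. Section 3 describes the ideas behind Theorem 1, and Section 4 contains its complete proof. Theorem 2 and Example 6 are proved in the appendices.

## 2 Estimating the unseen, up to twins

As in [17], we seek the histogram of smallest support whose expected fingerprint resembles the observed one. The analysis in [17] tolerates discrepancies that are polynomially larger than the sampling noise, whereas we allow only a polylogarithmic factor. Frequent elements are handled by one constraint, stated in terms of the distance
$$S(g,g')=\sup_{\varphi\ 1\text{-Lipschitz}}\int x\varphi(\sqrt x)\,d(g-g')=\int_0^1\Big|\int_{x\le y^2}x\,d(g-g')\Big|\,dy.$$

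### 2.1 The algorithm

> **Algorithm 1.** Input: the fingerprint $\mathcal F$ of $n$ draws.
>
> Let $t=\log^2n$, and let $h_{\rm emp}$ be the empirical histogram. The variables are $v_x\ge0$ for $x\in\{1/n^3,2/n^3,\dots,1\}$.
>
> Minimize $\sum_xv_x$ subject to $\sum_x xv_x=1$ and
> $$\Big|\sum_xv_x\,poi(nx,j)-\mathcal F_j\Big|\le t\sqrt{1+\mathcal F_j}\quad(1\le j\le\sqrt n),\qquad S(v,h_{\rm emp})\le\frac t{\sqrt n}.\tag{1}$$
> Return an optimal $v$, or $h_{\rm emp}$ if the program is infeasible.

The second formula for $S$ makes this a linear program of polynomial size. The analysis has a factor of two to spare in $t$, so coefficients computed to $O(\log n)$ digits suffice.

## 3 Overview of Proof of Theorem 1

The output fits the true expected fingerprint only to within many standard deviations. We must turn it into an actual distribution that no test can tell from $p$ on a somewhat smaller sample.

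**Localizing.** We split both histograms into overlapping windows. This is a deterministic version of the localization by sample splitting in [7].

**Finding a fractional twin.** Reducing the sample by a constant factor damps a discrepancy in the $j$th moment exponentially in $j$. The difficulty lies in the low moments, which must be repaired without creating negative mass. If no repair exists, linear programming duality, used for worst-case problems in [15, 18], supplies an entire function as a certificate. We show that this function is very large and has few zeros in the window. Both histograms must then concentrate near those zeros, and they were close to begin with.

**Rounding and exchanging.** We round the repaired histogram and exchange old elements for new ones, one at a time. A small fraction of $p$ is left untouched, and its sampling noise conceals the exchanges. Comparisons of fingerprint laws through their moments go back to [20], which builds on [16]. Here we combine Mineka's smoothing [14] with an ordering given by the Steinitz lemma.

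## 4 Proof of Theorem 1

Set
$$K=\lceil1/\delta\rceil,\quad \ell=\log K,\quad T=K^4,\quad J=100T,\quad \epsilon=K^{-11},\quad \kappa=K^{-53}.$$
Implied constants do not depend on $\gamma$. Finitely many factors $e^{O(\ell^2)}$ will appear, and we take $\gamma<1/20$ small enough that each is at most $n^{0.1}$. Statements made "for every constant $A$" are used for finitely many $A$, before this choice. Finally $n$ is taken large. Thus $k\le Kn$, $K$ exceeds any fixed power of $\log n$, $K^{O(1)}=n^{o(1)}$, and $e^{-T}$ is below any fixed power of $1/n$.

Stirling's formula and Chernoff's bound give, with $D=(\sqrt j-\sqrt\lambda)^2$,
$$\frac{e^{-D(2+\log_+(j/\lambda))}}{e\sqrt{j+1}}\le poi(\lambda,j)\le\frac{e^{-D}}{\sqrt{\max(j,1)}},\qquad \Pr\big[|\sqrt{Poi(\lambda)}-\sqrt\lambda|\ge x\big]\le2e^{-x^2}.\tag2$$
Let $\zeta$ have density $e^{-|\zeta|^2}/\pi$ on $\mathbb C$. If $u(z)=\sum_j\Gamma_j\,poi(sz,j)$ with $\Gamma_j$ of at most polynomial growth, Parseval's identity for the Charlier polynomials reads
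$$\sum_j|\Gamma_j|^2poi(s\lambda,j)=\sum_{i\ge0}\frac{(\lambda/s)^i}{i!}|u^{(i)}(\lambda)|^2=\mathrm E\big|u(\lambda+\sqrt{\lambda/s}\,\zeta)\big|^2.\tag3$$

### 4.1 Setting aside the randomness of the sample

We measure a probability $x$ by its *rate* $\lambda=nx/6$.

**Lemma 7.** *With probability at least $1-n^{-10}$, the output has support size at most $k$ and the following holds. Let $h$ and $g$ be the histograms of $p$ and $\hat h$, written in rates and padded at $0$ to total mass $k$. Put*
$$W_j=\int poi(6\lambda,j)\,dh,\qquad \Delta_j=\int poi(6\lambda,j)\,d(g-h).$$
*Then*
$$|\Delta_j|\le K\sqrt{1+W_j}\ \ (1\le j\le\sqrt n),\qquad \sum_{j\ge0}|\Delta_j|\le K\sqrt n,\qquad S(p,\hat h)\le\frac{2t}{\sqrt n}.\tag4$$

*Proof.* Let $s=20\log n$. For a sample of size $Poi(n)$, the counts $N_i$ are independent. By Bernstein's inequality and (2), each of the bounds
$$|\mathcal F_j-W_j|\le\sqrt{2sW_j}+s,\qquad |\sqrt{N_i}-\sqrt{np_i}|\le\sqrt s$$
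fails with probability at most $2e^{-s}$. Take a union bound over $j\le\sqrt n$ and $i\le k$. Conditioning on sample size $n$ costs a factor at most $3\sqrt n$, so all the bounds hold with the stated probability.

The first bound gives $|\mathcal F_j-W_j|=O(s)\sqrt{1+\mathcal F_j}$. The second gives
$$S(p,h_{\rm emp})\le\sum_i|p_i^{3/2}-(N_i/n)^{3/2}|\le3\sqrt{s/n}.$$
So $p$ satisfies (1) with $t/4$ in place of $t$. Split each of its atoms between the two neighboring multiples of $n^{-3}$, preserving mass and mean, and discard the mass at $0$. The result is feasible and has support size at most $k$. Hence so does $\hat h$.

By (1), $\sqrt{1+\mathcal F_j}\le t+\sqrt{1+W_j}$, so $|\Delta_j|\le4t^2\sqrt{1+W_j}$ for $1\le j\le\sqrt n$. Since $\sum_jjW_j=n$, Cauchy–Schwarz gives $\sum_{1\le j\le\sqrt n}\sqrt{W_j}\le\sqrt{n\log n}$. The same first-moment identity, for $h$ and for $g$, gives $\sum_{j>\sqrt n}|\Delta_j|\le2\sqrt n$. Finally $\sum_{j\ge0}\Delta_j=0$. These facts and the triangle inequality for $S$ yield (4). ∎

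From now on we assume (4). Note that $\int\lambda\,dh=\int\lambda\,dg=n/6$. For a signed measure $\sigma$ on rates, let
$$\|\sigma\|_*=\sup\Big\{\int F\,d\sigma: F\text{ is 1-Lipschitz},\ F(0)=0\Big\}.$$

### 4.2 Splitting the histogram into windows

**Definition 8.** For integers $0\le a,b\le T$, the *window* $(a,b)$ is the function $\chi(\lambda)=poi(\lambda,a)\,poi(\lambda,b)$. We write $\mu=\chi h$ and $\nu=\chi g$. The window is *heavy* if $\int\lambda\,d\mu\ge\epsilon n$.

There are at most $2K^8$ windows, and their sum is at most $1$. If $\pi_l$ is the probability that $l$ fair dice show exactly $i$ ones and $j$ twos, Poisson splitting gives
$$poi(\lambda,i)\,poi(\lambda,j)=\sum_l\pi_l\,poi(6\lambda,l).\tag5$$
Integrating over $\lambda$ shows that $\sum_l\pi_l\le6$. Since $\lambda\,poi(\lambda,a)=(a+1)poi(\lambda,a+1)$, (4) and (5) imply that in every window
$$\Big|\int\lambda\,d(\nu-\mu)\Big|\le(T+1)K\sqrt n\le K^{-12}n.\tag6$$

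**Lemma 9.** *In a heavy window $\mu$ has mass at least $K^{-16}n$, and:*

1. *For every constant $A$, if $s\in\{1,6\}$ and $|\sqrt{j/s}-\sqrt b|\le\sqrt{A\ell}$, then $\int poi(s\lambda,j)\,d\mu\ge\sqrt n$.*
2. *If $a=0$, then $W_0\ge K^{-82}n$.*

*Proof.* Rates with $\lambda<K^{-13}$ or $\chi(\lambda)<\epsilon$ contribute at most $kK^{-13}+\epsilon n/6\le\epsilon n/2$ to $\int\lambda\,d\mu$. By (2), the remaining rates satisfy $|\sqrt\lambda-\sqrt b|\le\sqrt{11\ell}$. They are therefore at most $2T$, and have $\mu$-mass at least $\epsilon n/(4T)\ge K^{-16}n$. In case 1, (2) gives $poi(s\lambda,j)\ge e^{-O(\ell^2)}$ at each of them. In case 2, each has $e^{-6\lambda}\ge\epsilon^6$. ∎

For an entire function $u$, define
$$V_u(\lambda)=\mathrm E|u(\lambda+\sqrt{\lambda/2}\,\zeta)|^2,\qquad N_2(u)^2=\int V_u\,d\mu,\qquad N_\infty(u)=\sup_{z\in\mathbb C}|u(z)|e^{-4(|z|-\operatorname{Re}z)}.$$
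The next lemma records what the larger sample buys. The gain is the weight
$$w(\lambda,\zeta)=3e^{-|\zeta|^2}\chi\big(|\sqrt\lambda+\zeta/\sqrt2|^2\big)\le3,$$
which is tiny unless $\zeta$ is small and $\lambda$ is near the window.

**Lemma 10.** *In a heavy window, for every constant $A$ and every entire $u$ with $N_\infty(u)<\infty$,*
$$\Big|\int u\,d(\nu-\mu)\Big|\le K^{O(1)}\Big(\int\mathrm E\big[w(\lambda,\zeta)\,|u(\lambda+\sqrt{\lambda/2}\,\zeta)|^2\big]d\mu\Big)^{1/2}+K^{-A}N_\infty(u).$$

*Proof.* Expand $\chi(z)u(z)=\sum_j\Gamma_j\,poi(6z,j)$, so that the left side is $|\sum_j\Gamma_j\Delta_j|$. We have $|e^{6z}\chi(z)u(z)|\le e^{6|z|}\chi(|z|)N_\infty(u)$. Cauchy's estimate on $|z|=j/6$ thus gives
$$|\Gamma_j|\le e\sqrt{j+1}\,\chi(j/6)\,N_\infty(u).$$

For $j>J$ we have $\chi(j/6)\le e^{-j/11}$, so these terms total at most $N_\infty(u)/n$. If $1\le j\le J$ and $W_j<1$, then $|\Delta_j|\le2K$, while Lemma 9(1) and (2) give $\chi(j/6)\le K^{-A-9}$. Together these two kinds of terms contribute at most $K^{-A}N_\infty(u)$.

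Each remaining nonzero term has $|\Delta_j|\le K^{O(1)}\sqrt{W_j}$. For $j\ge1$ this is (4). For $j=0$ it follows from (4) and Lemma 9(2), because $\Gamma_0=0$ unless $a=0$. By Cauchy–Schwarz, these terms contribute at most $K^{O(1)}(\sum_jW_j|\Gamma_j|^2)^{1/2}$. By (3),
$$\sum_jW_j|\Gamma_j|^2=\int\frac6{\pi\lambda}\int_{\mathbb C}|\chi(z)u(z)|^2e^{-6|z-\lambda|^2/\lambda}\,d^2z\,dh(\lambda),$$
with $\lambda=0$ interpreted by continuity. Now insert the identity
$$|\chi(z)|^2=\chi(\lambda)\,\chi(|z|^2/\lambda)\,e^{2|z-\lambda|^2/\lambda}$$
and substitute $z=\lambda+\sqrt{\lambda/2}\,\zeta$. ∎

### 4.3 The existence of a fractional twin

We use Cartan's minimum modulus theorem [12, Chapter I, Theorem 11]. Suppose that $f$ is holomorphic on $|z|\le2er$, that $f(0)=1$, and that $|f|\le e^L$ there. Then for $0<\eta\le1$,
$$\log|f|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)L$$
on $|z|\le r$, outside discs whose radii sum to at most $4\eta r$. We combine this with the standard $\bar\partial$ correction from complex interpolation.

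**Lemma 11.** *Let $u$ be entire, with $|u(z_1)|=M>0$ at some $|z_1|\le1$ and $|u|\le e^LM$ on $|z|\le30$, where $L\ge1$. Let $F:\mathbb R\to\mathbb R$ be 1-Lipschitz and supported in $[-2,2]$. For $0<s\le1/2$ there is an entire function $v$ with*
$$|v|\le s^{-O(L)}(1+|u|/M)\ \text{ on }\mathbb C,\qquad |F-v|\le s+s^{-O(L)}|u|/M\ \text{ on }\mathbb R.$$

*Proof.* Apply Cartan's theorem about $z_1$ with $r=5$. It gives $|u|\ge s^{O(L)}M$ on $|z|\le3$, outside open discs whose radii sum to at most $s/2$. Let $E_1,E_2$ be the projections of these discs on the two axes. Put $\vartheta_i(x)=\int_0^x\mathbf 1_{\mathbb R\setminus E_i}$ and
$$\tilde F(x+iy)=F(\vartheta_1(x))\,(1-|\vartheta_2(y)|)_+.$$
This function is bounded by $2$, is $O(1)$-Lipschitz, is supported in $|z|\le3$, and is constant on each disc. On $\mathbb R$ it differs from $F$ by at most $s$. Define
$$v(z)=\frac1\pi\int\frac{\bar\partial\tilde F(\xi)}{u(\xi)}\cdot\frac{u(\xi)-u(z)}{z-\xi}\,d^2\xi,$$
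integrating over $|\xi|\le3$ outside the discs. The integrand is entire in $z$, so $v$ is entire. The Cauchy–Pompeiu formula $\tilde F(z)=\frac1\pi\int\frac{\bar\partial\tilde F(\xi)}{z-\xi}d^2\xi$ gives
$$|v(z)-\tilde F(z)|\le\frac{|u(z)|}\pi\int\frac{|\bar\partial\tilde F(\xi)|}{|u(\xi)|\,|z-\xi|}\,d^2\xi\le s^{-O(L)}\frac{|u(z)|}M.$$
Both claims follow. ∎

The following lemma is the heart of the proof. It takes a discrepancy that is large compared with the noise and makes it tiny, while barely moving the histogram.

**Lemma 12.** *In a heavy window let $\phi_j=\int poi(2\lambda,j)\,d\mu$. There is a measure $0\le\rho\le2(\mu+\nu)$, of the same total mass as $\mu$, such that*
$$\Big|\int poi(2\lambda,j)\,d(\rho-\mu)\Big|\le\kappa\sqrt{1+\phi_j}\quad(0\le j\le2J),\qquad\text{and}\qquad\|\rho-\nu\|_*\le\epsilon n.$$

*Proof.* The measures satisfying all but the last condition form a polytope $\mathcal C$ containing $\mu$. Suppose that none satisfies the last condition. By the minimax theorem there is a 1-Lipschitz $F$ on $\mathbb R$ with $F(0)=0$ and
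$$\int F\,d(\nu-\mu)>\Phi+\epsilon n,\qquad\text{where }\Phi=\max_{\rho\in\mathcal C}\int F\,d(\rho-\mu)\ge0.\tag7$$
Since $|F(\lambda)|\le\lambda$, we have $\Phi\le n/3$.

**Step 1: the dual certificate.** Linear programming duality gives $u=c_*+u_0$, with $c_*$ a real constant and $u_0(z)=\sum_{j\le2J}c_j\,poi(2z,j)$, such that
$$\Phi=\kappa\sum_j|c_j|\sqrt{1+\phi_j}+\int|F-u|\,d\mu+2\int(F-u)_+\,d\nu.\tag8$$
Here the last two terms are the maximum of $\int(F-u)\,d(\rho-\mu)$ over $0\le\rho\le2(\mu+\nu)$. Taking $\rho=\nu$ in this maximum and using (7),
$$\int u\,d(\nu-\mu)\ge\epsilon n.\tag9$$

By (8) and (3), both $N_2(u_0)$ and $N_\infty(u_0)$ are at most $n/\kappa$. Also $\int|u|\,d\mu\le n/2$ and $\int u_-\,d\nu\le n/3$. Writing $|\mu|\ge1$ for the total mass, we get $|c_*||\mu|\le n/2+\sqrt{|\mu|}\,N_2(u_0)$. Hence $|c_*|\sqrt{|\mu|}\le2n/\kappa$. Using Lemma 10 to bound $\int u\,d\nu$, we conclude that
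$$N_2(u),\ N_\infty(u)\le3n/\kappa,\qquad \int|u|\,d(\mu+\nu)\le K^{O(1)}n.\tag{10}$$

**Step 2: a point where $u$ is large.** By (9), (10) and Lemma 10 with $A=65$, there is $B=K^{O(1)}$ such that
$$\int\mathrm E\big[w|u|^2\big]d\mu\ge n^2/B,\qquad\int V_u\,d\mu\le Bn^2,\qquad|\mu|\le Bn.$$
The pairs $(\lambda,\zeta)$ with $w\le1/(4B^2)$ contribute at most $n^2/(4B)$ to the first integral. Those with $|u|^2\le(V_u(\lambda)+n)/(12B^2)$ contribute at most $n^2/(2B)$. So some atom $\lambda_1$ of $\mu$ and some $\zeta_1$ lie in neither set. With $z_1=\lambda_1+\sqrt{\lambda_1/2}\,\zeta_1$ and $M=|u(z_1)|$, this means that
$$M^2>\frac{V_u(\lambda_1)+n}{12B^2},\qquad|\zeta_1|=O(\sqrt\ell),\qquad|\sqrt{\lambda_1}-\sqrt b|=O(\sqrt\ell).$$
The last two bounds follow from $w>1/(4B^2)$ and (2).

**Step 3: a disc on which $u$ is not much larger.** Choose a constant $C_1\ge12$ such that
$$I=\{\lambda\ge0:|\sqrt\lambda-\sqrt b|\le\sqrt{C_1\ell}\}\subseteq[0,2T]$$
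contains $\lambda_1$. Call an atom $\lambda$ of $\mu$ *tame* if $\lambda\in I$ and $V_u(\lambda)\le B^3K^{17}M^2$. Then $\lambda_1$ is tame. Outside $I$ we have $\chi\le K^{-12}$. Inside $I$, Markov's inequality bounds the $\mu$-mass of the atoms that are not tame by $12K^{-17}n$. Therefore
$$\int_{\text{not tame}}\lambda\,d\mu\le2K^{-12}n.\tag{11}$$

Let $\lambda_*$ be the largest tame atom. It is positive, by (11) and heaviness. All tame atoms, and also $z_1$, lie within $\varrho=C_2\sqrt{\ell\lambda_*}\le T$ of $\lambda_*$, for a constant $C_2\ge1$. Applying Cauchy–Schwarz to the Taylor series of $u$, and using (3),
$$|u(z)|^2\le V_u(\lambda_*)\,e^{2|z-\lambda_*|^2/\lambda_*}.$$
Thus $|u|\le e^{O(\ell)}M$ on $|z-\lambda_*|\le30\varrho$.

**Step 4: $\mu$ and $\nu$ are already close.** Let $F_1$ be 1-Lipschitz and supported within $2\varrho$ of $\lambda_*$. Apply Lemma 11 in the variable $(z-\lambda_*)/\varrho$, with $s=K^{-22}$ and $L=O(\ell)$. Since $\varrho s^{-O(L)}\le e^{O(\ell^2)}\le n^{0.1}$, we obtain an entire $v$ with
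$$|v|\le n^{0.1}(1+|u|/M)\ \text{ on }\mathbb C,\qquad|F_1-v|\le Ts+n^{0.1}|u|/M\ \text{ on }\mathbb R.$$
As $M\ge K^{-O(1)}\sqrt n$, (10) shows that $N_2(v)$ and $N_\infty(v)$ are at most $K^{O(1)}n^{0.6}$. Lemma 10 for $v$, together with (10), gives
$$\Big|\int F_1\,d(\nu-\mu)\Big|\le2kTs+n^{0.7}.$$

Let $\psi$ equal $1$ within $\varrho$ of $\lambda_*$, vanish beyond $2\varrho$, and be linear in between. Both $F\psi$ and $\lambda\psi$ have Lipschitz constant at most $3+\lambda_*/\varrho\le T$. So each has integral at most $K^{-12}n$ in absolute value against $\nu-\mu$. By (11), $\int\lambda(1-\psi)\,d\mu\le2K^{-12}n$. Then (6) gives $\int\lambda(1-\psi)\,d\nu\le4K^{-12}n$. Altogether $\int F\,d(\nu-\mu)\le7K^{-12}n<\epsilon n$, contradicting (7). ∎

### 4.4 Rounding to whole elements

Rounding an isolated element would be noticed. We first show that almost everything in a heavy window is surrounded by many other elements. For $j\le J$ put
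$$s_j=\int poi(\lambda,a)\,poi(\lambda,j)\,dh\ \ge\int poi(\lambda,j)\,d\mu,\qquad \eta(\lambda)=\sum_{j\le J}\frac{poi(\lambda,j)}{\sqrt{1+s_j}}.$$
Call $\lambda$ *hidden* for this window if $\lambda\le4T$ and $\eta(\lambda)\le\kappa$.

**Lemma 13.** *In a heavy window, the rates that are not hidden have $(\mu+\nu)$-mass at most $\kappa$. Moreover, for $j\le J$,*
$$\int poi(\lambda,a)\,poi(\lambda,j)\,d(h+g)\le K^3(1+s_j).\tag{12}$$

*Proof.* By (5), the left side of (12) is $2s_j+\sum_l\pi_l\Delta_l$. For $1\le l\le\sqrt n$, (4) gives $|\Delta_l|\le W_l+K^2$. The term $l=0$ occurs only if $a=0$, and then $|\Delta_0|\le W_0$ by Lemma 9(2). For $l>\sqrt n$ we have $\pi_l\le e^{-\Omega(\sqrt n)}$. The total is at most $3s_j+7K^2$, which proves (12).

Rates above $4T$ have $(\mu+\nu)$-mass at most $2ke^{-T}$. Put $\kappa'=\kappa/(J+1)$. If $\eta(\lambda)>\kappa$, then $poi(\lambda,j)>\kappa'\sqrt{1+s_j}$ for some $j\le J$. This forces $\sqrt{1+s_j}\le1/\kappa'$ and $|\sqrt\lambda-\sqrt j|=O(\sqrt\ell)$. Since $s_j<\sqrt n$, Lemma 9(1) gives $|\sqrt j-\sqrt b|>\sqrt{A\ell}$. For a large constant $A$, (2) then gives $poi(\lambda,b)\le K^{-A/4}$. By (12), the rates belonging to this $j$ have mass at most
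$$K^{-A/4}\int poi(\lambda,a)\frac{poi(\lambda,j)}{\kappa'\sqrt{1+s_j}}\,d(h+g)\le K^{3-A/4}/\kappa'^2.$$
Sum over $j$, with $A$ large enough. ∎

Set $\theta=K^{-2}$, $r=\lceil3\log_2n\rceil$ and $d=K^{17}$. Let $\mathcal L$ be the following list of $O(K^8)$ functions:

- $poi(\lambda,j)$ and $poi(\lambda,j)\,poi(\lambda,l)$, for $j,l\le J$;
- the indicators of the cells of a partition of $[0,4T]$ into intervals of length $K^{-4}$.

A multiset *represents* a measure $\sigma$ if it arises by deleting mass at most $3d$ from a measure that is supported on the atoms of $\sigma$ and agrees with $\sigma$ on $\mathcal L$.

**Lemma 14.** *There are pairwise disjoint subsets $B_1,\dots,B_r$ and $P_{ab}$ of $[k]$, and multisets of rates $Q_{ab}$, with one pair $P_{ab},Q_{ab}$ for each heavy window, such that:*

1. *$|P_{ab}|=|Q_{ab}|$. The rates of $P_{ab}$ represent $(1-\theta)\mu|_{\rm hidden}$, and $Q_{ab}$ represents $(1-\theta)\rho|_{\rm hidden}$, with $\rho$ from Lemma 12.*
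2. *Each $f\in\mathcal L$ sums to at least $\frac\theta r\int f\,dh-d$ over the rates of each $B_i$.*

*Proof.* Assign each element of $[k]$, of rate $\lambda$, fractionally. Give weight $\theta/r$ to each $B_i$, weight $(1-\theta)\chi(\lambda)$ to each $P_{ab}$ for which $\lambda$ is hidden, and the remainder to a leftover class.

Consider the polytope of fractional assignments that use no new element–class pairs and preserve the sums of $\mathcal L$ in every class but the leftover one. It has at most $k+d$ equality constraints. A vertex therefore has at most $k+d$ nonzero entries, and so splits at most $d$ elements. Move these elements to the leftover class.

By Carathéodory's theorem, $(1-\theta)\rho|_{\rm hidden}$ agrees on $\mathcal L$ with a measure on at most $d$ of its atoms. Round the masses down to obtain $Q_{ab}$. Since $\rho$ and $\mu$ have equal mass, Lemma 13 shows that $|P_{ab}|$ and $|Q_{ab}|$ differ by at most $d+1$. Delete the excess from the larger one. ∎

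Let $h'$ be the multiset of $k$ rates obtained from $h$ by replacing every $P_{ab}$ by $Q_{ab}$.

### 4.5 The exchanged elements cannot be detected

We use the Steinitz lemma in the form proved in [6]: vectors of norm at most $1$ and sum $0$, in a normed space of dimension $D$, can be ordered so that all partial sums have norm at most $D$.

**Lemma 15.** *Give each element of rate $\lambda$ an independent $Poi(\lambda)$ count. The fingerprint laws of $h$ and $h'$ are within total variation distance $O(K^{-3})$.*

*Proof.* We work in the convolution algebra of finite signed measures on finitely supported integer sequences, with the $\ell_1$ norm $\|\cdot\|$. Let $z_j$ be the point mass at the $j$th unit vector, for $j\ge0$. The fingerprint law of a set of elements is the product of their factors $\sum_jpoi(\lambda,j)z_j$. Let $\mathcal B_i$ be this law for $B_i$, and let $\mathcal B=\mathcal B_1\cdots\mathcal B_r$.

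We exchange one window at a time. The factor $\mathcal B$ is always present, so it suffices to show that in its presence each exchange changes the law by $O(K^{-11})$. Fix a heavy window and put $D_j=z_jz_a^{-1}-1$ for $j\le J$.

**Smoothing.** Let $j\ne a$. An element of rate $\lambda$ can be sampled by first deciding, with probability $2\,poi(\lambda,a)\,poi(\lambda,j)$, that a fair coin will choose its count from $\{a,j\}$. Let $Y$ be the number of such elements in $B_i$. By Lemma 14(2), $\mathrm EY\ge(\theta s_j/r-d)_+$, and so $1+\mathrm EY\ge K^{-21}(1+s_j)$. A $Binomial(Y,1/2)$ law differs from its unit shift by at most $2/\sqrt{1+Y}$ in $\ell_1$. Also
$$\mathrm E\frac1{1+Y}=\int_0^1\mathrm Ex^Y\,dx\le\int_0^1e^{-(1-x)\mathrm EY}dx\le\frac2{1+\mathrm EY}.$$
Hence $\|\mathcal B_iD_j\|\le e_j:=K^{11}/\sqrt{1+s_j}$. This also holds for $j=a$, as $D_a=0$.

For a formal power series $G$ in $D_0,\dots,D_J$, let $|G|$ be the value obtained by taking absolute values of the coefficients and setting $D_j=e_j$. This norm is submultiplicative. Using a different $\mathcal B_i$ for each factor of a monomial, we get
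$$\|\mathcal BG\|\le|G|\qquad\text{for polynomials $G$ of degree at most }r.\tag{13}$$

**Power sums.** For the exchanged elements, replace any count above $J$ by $a$. Their rates are at most $4T$, so this changes each law by $O(ke^{-T})$. Their factors become $z_a(1+x_\lambda)$, where $x_\lambda=\sum_{j\le J}poi(\lambda,j)D_j$. List these linear forms as $x_1,\dots,x_m$ for $P_{ab}$ and $y_1,\dots,y_m$ for $Q_{ab}$. The rates are hidden and $\mu+\rho\le3(\mu+\nu)$, so Jensen's inequality and (12) give
$$|x_i|,\,|y_i|\le K^{11}\kappa,\qquad\sum_i\big(|x_i|^2+|y_i|^2\big)\le3K^{25}(J+1)\le K^{30}.\tag{14}$$

We have $poi(\lambda,j)\,poi(\lambda,l)=\binom{j+l}j2^{-j-l}poi(2\lambda,j+l)$. Lemmas 12 and 13 therefore give, for $j,l\le J$,
$$\Big|\int_{\rm hidden}poi(\lambda,j)\,poi(\lambda,l)\,d(\rho-\mu)\Big|\le4\kappa\sqrt{1+s_j}.$$
Summing over $l\le J$ bounds the corresponding integral of $poi(\lambda,j)$ by $5J\kappa\sqrt{1+s_j}$, since the terms $l>J$ contribute $O(ke^{-T})$. The mass deleted in Lemma 14 sits at hidden rates, and adds $O(dK^{11}\kappa)$ in the norm $|\cdot|$. Thus
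$$\Big|\sum_i(x_i-y_i)\Big|+\Big|\sum_i(x_i^2-y_i^2)\Big|\le K^{31}\kappa.$$
The vectors $(x_i-y_i,\,x_i^2-y_i^2)$ lie in a space of dimension at most $K^9$. Subtract their mean and apply the Steinitz lemma. This orders the pairs so that the last display holds for every initial segment, with $K^{32}\kappa$ on the right.

**Telescoping.** Define the formal series $E_i=\prod_{l\le i}(1+x_l)/(1+y_l)$. Let $|\cdot|'$ be the norm with weights $2e_j$. Expand $\log E_i$, bounding degrees one and two by the ordering and higher degrees by (14). We obtain
$$|\log E_i|'\le2K^{32}\kappa+8K^{41}\kappa\le K^{-11},\qquad\text{and so}\qquad|E_i-1|'\le2K^{-11}.$$
Let $C_i$ be the part of $E_i$ of degree below $r$, and let $H_i$ be its part of degree $r-1$. Then $|H_i|\le2^{-r}$. Since $(1+y_i)E_i=(1+x_i)E_{i-1}$,
$$(1+y_i)C_i-(1+x_i)C_{i-1}=y_iH_i-x_iH_{i-1}.$$
This polynomial has degree at most $r$ and norm at most $2^{-r}\le n^{-3}$.

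Let $\Pi_i=\prod_{l\le i}(1+y_l)\prod_{l>i}(1+x_l)$, a probability measure. The difference $\Pi_iC_i-\Pi_{i-1}C_{i-1}$ is a probability measure times the polynomial just displayed. As $C_0=1$, (13) yields
$$\|\mathcal B(\Pi_m-\Pi_0)\|\le mn^{-3}+|C_m-1|\le3K^{-11}.$$
Multiplying by the common shift $z_a^m$ completes the proof. ∎

### 4.6 Completing the proof

Let $X(\lambda)=\Pr[Poi(\lambda)\le T]^2$, the sum of all windows. We claim that
$$h'-g=-(1-X)(g-h)+\sigma,\qquad\text{where }\|\sigma\|_*=O(K^{-2}n).\tag{15}$$
In a window that is not heavy, (6) gives $\|\nu-\mu\|_*\le3\epsilon n$. In a heavy window $\|\rho-\nu\|_*\le\epsilon n$, and Lemmas 13 and 14 give
$$\|P_{ab}-\mu\|_*+\|Q_{ab}-\rho\|_*\le\int(\theta\lambda+K^{-4})\,d(\mu+\rho)+\kappa n+24dT.$$
Summed over windows, the measures $\mu+\rho$ total at most $3(h+g)$. Since there are at most $2K^8$ windows, (15) follows.

By (6) and (15), the rates in $h'$ sum to $Zn/6$ with $Z=1+O(K^{-2})$. Let $q\in\mathcal D^k$ be proportional to these rates.

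*The distribution $q$ is a twin of $p$.* The two experiments in Lemma 15 are samples from $p$ and $q$ of sizes $Poi(n/6)$ and $Poi(Zn/6)$. Each size exceeds $n/7$ except with probability $e^{-\Omega(n)}$. Keeping $\lfloor n/7\rfloor$ draws at random is a randomized function of the fingerprint, the same for both. The resulting laws are therefore within $O(K^{-3})\le\delta$.

*The distribution $q$ is close to $\hat h$.* We have
$$R(q,\hat h)=\frac6n\sup_f\Big(\int\frac\lambda Zf\big(\log\tfrac\lambda Z\big)\,dh'-\int\lambda f(\log\lambda)\,dg\Big),$$
over 1-Lipschitz $f$ normalized by $f(\log T)=0$. On $[0,n]$, the function $\lambda f(\log\lambda)$ is within $1/n$ of $\lambda f(\log\max(\lambda,1/n))$, which is $O(\log n)$-Lipschitz. Also $\sigma$ has total variation at most $4k$. So replacing $Z$ by $1$ and discarding $\sigma$ in (15) cost $O(K^{-2}\log n)$.

What remains is $\frac6n\int\lambda\varphi\,d(h-g)$, where $\varphi(\lambda)=f(\log\lambda)(1-X(\lambda))$. Put $y=|\sqrt\lambda-\sqrt T|$. Then
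$$1-X\le\min(1,2\lambda/T),\qquad|X'|\le2\,poi(\lambda,T)\le2T^{-1/2}e^{-y^2},\qquad\sqrt\lambda\,|\log(\lambda/T)|\le2y(1+y).$$
These bounds show that $\varphi$ is $O(T^{-1/2})$-Lipschitz as a function of $\sqrt\lambda$. By (4), the remaining term is $O(\sqrt{n/T})\,S(p,\hat h)=O(tK^{-2})$. Hence $R(q,\hat h)=O(K^{-2}\log^2n)\le\delta$, and Theorem 1 is proved. ∎

## A The additive term is necessary

Apart from (2) and (3), the notation of Section 4 is no longer in force. Both appendices use a result of Wu and Yang.

**Fact 16** ([22, Proposition 2]). *Suppose that a probability measure has at most $r$ atoms, all in $[-1,1]$, and that its first $2r$ moments are within $\eta\le1$ of those of another probability measure on $\mathbb R$. Then their Wasserstein-1 distance is $O(r\eta^{1/(2r)})$.*

*Proof of Theorem 2.* We build many separate clusters of probabilities. An estimator suffers the full noise in every cluster, whereas a twin must divide one small discrepancy among them all. Let
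$$L=\log n,\quad r=\lceil\sqrt{L/\log L}\,\rceil,\quad d=\lceil e^{64\sqrt{L\log L}}\rceil,\quad N=\Big\lfloor\frac n{100d^3L^4}\Big\rfloor,\quad k=dN,$$
$$w=\frac1{10kd},\qquad\theta=\frac{N^{-1/(4r-2)}}{10L^2},\qquad c_s=\frac1k+10w\Big(s-\frac{d+1}2\Big)\quad(1\le s\le d).$$
Then $L^4\le nkw^2\le2L^4$, each $c_s$ lies in $[\frac1{2k},\frac3{2k}]$, and $N\sum_sc_s=1$.

Let $Y=\cos\frac{2\pi U}{2r-1}$, with $U$ uniform on $\{0,\dots,2r-2\}$. It takes $r$ values, and $Y$ and $-Y$ have the same first $2r-2$ moments. The Chebyshev polynomial of degree $2r-1$ satisfies $T_{2r-1}(\pm Y)=\pm1$.

Choose independent uniform signs $\xi_s$. Give the $N$ elements of cluster $s$ the weights $y_i=c_s+\xi_sw\theta Y_i$, with the $Y_i$ independent copies of $Y$. Let $Z=\sum_iy_i$ and $p=y/Z$. Always $|Z-1|\le kw\theta$, so each $p_i$ is within $w$ of its center. Also $\mathrm E(Z-1)^2\le kw^2\theta^2$.

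**Every such $p$ has small ambiguity.** Let $q\in\mathcal D^k$ be an $(n/L,0.1)$-twin of $p$, and let $m=n/(2L)$. By subsampling, the fingerprints of $Poi(m)$ draws from $p$ and $q$ are within $0.1+o(1)$.

By (2), with probability $1-o(1)$ every count $N_i$ has $\sqrt{N_i/m}$ within $\sqrt{2L/m}$ of the square root of its probability. Some fingerprint is consistent with this under both distributions. So their sorted probabilities differ by $O(L/\sqrt{nk})=o(w)$. In particular, $q$ has $N$ probabilities within $2w$ of each center. Under either distribution, with probability $1-o(1)$, every $N_i/m$ is nearest to its own center.

For $j\le2r$, let $M_{sj}$ be the average of $((x-c_s)/2w)^j$ over the probabilities $x$ in cluster $s$. By (3), the unbiased estimator of this power from a $Poi(mx)$ count has second moment at most $\mathrm E(1+O(L^{-3/2})|\zeta|)^{2j}=O(1)$. Add these estimators over all elements, with an arbitrary sign for each cluster. The sum has variance $O(k)$, and with probability $1-o(1)$ it equals a fixed function of the fingerprint. By Chebyshev's inequality, its means under $p$ and $q$ differ by $O(\sqrt k)$. Thus
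$$\frac1d\sum_s|M_{sj}(p)-M_{sj}(q)|=O(k^{-1/2}).$$
Apply Fact 16 in each cluster, and then Jensen's inequality. The sorted $\ell_1$ distance between $p$ and $q$ is $O(kwr\,k^{-1/(4r)})$. For 1-Lipschitz $f$ with $f(0)=0$, the function $xf(\log kx)$ is $O(1)$-Lipschitz on $[\frac1{4k},\frac2k]$. Hence
$$\omega_{n/L}(p)=O\big(kwr\,k^{-1/(4r)}\big).\tag{16}$$

**The signs cannot be learned.** We use Assouad's method. Give the estimator independent $Poi(2ny_i)$ counts, from which $n$ draws can be produced with probability $1-o(1)$. Fix a cluster $s$. Let $\lambda=2nc_s$ and $P_0=Poi(\lambda)$, and let $P_\pm$ be the law of one count given $\xi_s=\pm1$.

The shift $u=2nw\theta Y$ has mean zero and satisfies $u^2/\lambda\le8L^4\theta^2=0.08N^{-1/(2r-1)}$. The identity $\sum_lpoi(\lambda+u,l)\,poi(\lambda+u',l)/poi(\lambda,l)=e^{uu'/\lambda}$ gives
$$\sum_l\frac{(P_+(l)-P_-(l))^2}{P_0(l)}=\sum_{j\ge2r-1}\frac{(\mathrm Eu^j-\mathrm E(-u)^j)^2}{j!\,\lambda^j}=o(1/N).$$
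For $l\le2\lambda$, Jensen's inequality gives $P_\pm(l)\ge P_0(l)/2$. Larger counts have probability at most $n^{-2}$. So $P_+$ and $P_-$ have squared Hellinger distance $o(1/N)$, and flipping $\xi_s$ changes the law of all the counts by $o(1)$. Any guess of the signs therefore gets an expected fraction $1/2-o(1)$ wrong. With probability at least $0.3$, it gets at least $d/4$ wrong.

Let $F_s$ be a 1-Lipschitz function, supported within $w$ of $c_s$, that equals $\frac{w\theta}{4r^2}T_{2r-1}\big(\frac{x-c_s}{w\theta}\big)$ within $w\theta$ of $c_s$. It exists because $|T_{2r-1}'|\le4r^2$ on $[-1,1]$. Then $\sum_iF_s(y_i)=\xi_sNw\theta/(4r^2)$. Guess $\xi_s$ to be the sign of $\int F_s\,d\hat h$.

For any signed sum $F=\sum_s\pm F_s$, the function $F(x)/x$ is 2-Lipschitz in $\log x$. Also $\sum_i|y_i-p_i|=|Z-1|$. Therefore
$$\#\{\text{wrong signs}\}\cdot\frac{Nw\theta}{4r^2}\le2R(p,\hat h)+|Z-1|.$$
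Since $|Z-1|\le10\sqrt k\,w\theta$ with probability $0.99$, averaging gives a fixed $p$ on which, with probability at least $1/4$,
$$R(p,\hat h)\ge\frac{kw\theta}{40r^2}=e^{-O(\sqrt{L\log L})}.$$
The ratio of this bound to (16) is at least a constant times
$$\frac1{L^2r^3}\exp\Big(\frac{\log d}{4r-2}-\frac{2\log k}{4r(4r-2)}\Big)\ge L^{-7/2}\cdot L^{8}\cdot L^{-1/4}.$$
For large $n$ the ratio exceeds $2L$, which proves the theorem. ∎

## B Distributions with few distinct probabilities

*Proof of Example 6.* Let $m=\lfloor n/7\rfloor$ and $r=\lfloor\sqrt{\log n}\rfloor$, and let $q\in\mathcal D^k$ be an $(m,0.1)$-twin of $p$. Changing one draw changes $\mathcal F_j$ by at most $2$, so $\mathcal F_j$ has variance $O(m)$. Its means under $p$ and $q$ therefore differ by $O(\sqrt m)$. The laws $Binomial(m,x)$ and $Poi(mx)$ are within total variation distance $x$ [3], so the same bound holds for the Poisson means.

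Let $\mu_p$ be the law of $\lambda=mp_i$ when $i$ is drawn from $p$, and define $\mu_q$ likewise. We have shown that
$$\Big|\int\lambda^je^{-\lambda}\,d(\mu_p-\mu_q)\Big|=O\big((j+1)!/\sqrt m\big)\qquad(j\ge0).$$
The measure $e^{-\lambda}\mu_p$ has mass at least $1/e$ and at most $r$ atoms, all in $[0,1]$. By Fact 16, the normalizations of $e^{-\lambda}\mu_p$ and $e^{-\lambda}\mu_q$ are within Wasserstein distance $O(r^2m^{-1/(4r)})\le\delta^4$, using $\gamma<1/20$.

Let $\psi$ equal $1$ on $[0,1]$, vanish beyond $2$, and be linear in between. Testing against $\psi e^\lambda$ gives $\int(1-\psi)\,d\mu_q=O(\delta^4)$.

Now let $f$ be 1-Lipschitz with $f(0)=0$. Under either measure, replacing $f(\log\lambda)$ by $\tilde f(\lambda)=f(\log\max(\lambda,\delta^2))$ changes the integral by at most $\delta^2k/m=O(\delta)$. The function $\tilde f\psi e^\lambda$ is $O(\delta^{-2})$-Lipschitz and compactly supported, so $\int\tilde f\psi\,d(\mu_p-\mu_q)=O(\delta^2)$. The part $\tilde f(1-\psi)$ contributes $O(\delta^4\log n)$. Hence $R(p,q)=O(\delta)$. ∎
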